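# On the Complexity of Minimal False DQBF and QLTL Formulas of Fixed Deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deficiency of a clausal formula is its number of clauses minus its number of existential variables. For CNF and QBF, minimal falsity is known to be decidable in polynomial time at deficiency one. We determine exactly which patterns of quantifier dependencies keep this property. (1) A dependency quantified formula (DQBF) in which no two universal variables cross translates into a QBF of the same deficiency. For every pattern that allows a crossing, truth is NEXP-complete at maximal deficiency one. Minimal falsity is then coNEXP-complete at deficiency one and $D^{EXP}$-complete at every larger fixed deficiency. (2) At maximal deficiency one, truth is already NP-complete with two universal variables, and PSPACE-complete when one singleton dependency set is added to a QBF prefix. (3) For clausal quantified linear temporal logic, minimal falsity at deficiency one is not elementary.

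## 1 Introduction

A minimal false formula is a false set of clauses that becomes true when any clause is removed. Such a formula has more clauses than existential variables, and the difference is called its *deficiency*. The *maximal deficiency* of a formula is the largest deficiency of a subformula, so it cannot be lowered by padding. For fixed $k\ge1$ we study three problems.

> **TRUE($k$)**
> **input:** a formula of maximal deficiency at most $k$
> **output:** whether it is true.
>
> **MF-dec($k$)**
> **input:** a formula of deficiency $k$
> **output:** whether it is minimal false.
>
> **MF-search($k$)**
> **input:** a false formula of maximal deficiency at most $k$
> **output:** a minimal false subformula.

For propositional CNF, minimal unsatisfiability is $D^P$-complete [13], but it is polynomial for fixed deficiency [5] and even fixed-parameter tractable [19]. For quantified CNF (QCNF), Kleine Büning and Zhao proved that minimal falsity is PSPACE-complete, that TRUE(1) and MF-dec(1) are in P, and that TRUE($k$) is in NP and MF-dec($k$) in $D^P$ [9, 11]. They also extended the theory to non-clausal formulas [10]. Hantry, Saïs and Hacid [7] defined minimal unsatisfiability for quantified linear temporal logic (QLTL), which contains both QBF and LTL. They settled the unrestricted problems for LTL, and closed by observing that the bounds in terms of deficiency had no LTL counterpart. This raises the question of how far beyond QBF a small deficiency lowers complexity.

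The standard extension of QBF is DQBF, in which each existential variable has its own set of dependencies, as with Henkin quantifiers [8]. Its truth problem is NEXP-complete [14]. Tractability of Horn formulas extends to DQBF [2], and so does the theory of autarkies [12]. Restrictions on the number of existential variables and on the dependency sets are studied in [3, 6, 16]. We know of no earlier complexity result for DQBF of bounded deficiency.

Say that two universal variables *cross* if one dependency set contains both, another contains only the first, and a third contains only the second. Our main result (Theorem 5) is the following dichotomy for patterns of dependency sets.

| | no crossing | crossing allowed |
|---|---|---|
| TRUE(1) | in P | NEXP-complete |
| MF-dec(1) | in P | coNEXP-complete |
| TRUE($k$), $k\ge2$ | in NP | NEXP-complete |
| MF-dec($k$), $k\ge2$ | in $D^P$ | $D^{EXP}$-complete |

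The left column follows from [9, 11] by a translation built on known clause splitting [15, 16]. The right column is the main contribution: formulas with $n$ existential variables and $n+1$ clauses, all of whose proper subformulas are trivially true, are as hard as all of DQBF. The obstacle to such a reduction is that each additional constraint normally costs one unit of deficiency. We turn each constraint into a channel that can carry one bit exactly when the constraint holds. Channels can be connected in series at no cost, so one final clause checks them all.

The same construction gives NP-completeness with two universal variables, PSPACE-completeness with one singleton dependency set outside a QBF prefix, and a non-elementary lower bound for QLTL at deficiency one.

Section 2 gives the definitions. Section 3 treats formulas without crossings, introduces the serial construction, and applies it to DQBF and then to QLTL. Section 4 concludes.

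## 2 Preliminaries

**Complexity**

Reductions are polynomial-time many-one unless stated otherwise. $D^P$ is the class of intersections of a language in NP with a language in coNP. The class $D^{EXP}$ is defined in the same way from NEXP and coNEXP. We use that $\mathrm{NP}\neq\mathrm{NEXP}$ [17].

**DQBF and patterns**

A *DQCNF* $\Phi$ consists of a set $U$ of universal variables, a set of existential variables $y$ with dependency sets $D_y\subseteq U$, and a set of non-tautological clauses. A *model* gives each $y$ a function $\{0,1\}^{D_y}\to\{0,1\}$ such that all clauses hold at every *point* of $\{0,1\}^U$. The formula is *true* if it has a model. Deciding this is NEXP-complete [14]. A QCNF is a DQCNF whose dependency sets form a chain under inclusion. A *subformula* is obtained by deleting clauses.

**Definition 1 (Pattern).** A pattern is a family $\mathcal P$ of subsets of a finite set $I$. A DQCNF *has pattern* $\mathcal P$ if $U$ can be divided into possibly empty blocks $U_i$, $i\in I$, such that every dependency set equals $\bigcup_{i\in S}U_i$ for some $S\in\mathcal P$.

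**Definition 2 (Crossing).** A family of sets has a *crossing* if there are distinct elements $i,j$ and three members whose intersections with $\{i,j\}$ are $\{i\}$, $\{j\}$ and $\{i,j\}$. Otherwise it is *cross-free*. A DQCNF is cross-free if its family of dependency sets is.

The smallest pattern with a crossing is the *Henkin pattern*. It has two blocks $A,B$ and the dependency sets $A$, $B$ and $A\cup B$.

**Deficiency and minimal false formulas**

The deficiency $\delta(\Phi)$ is the number of clauses minus the number of existential variables occurring in them. We write $\delta^*(\Phi)$ for the maximum of $\delta$ over all subformulas, including the empty one. By the defect form of Hall's theorem, $\delta^*(\Phi)$ is the number of clauses missed by a maximum matching of clauses to existential variables occurring in them. If $\delta^*(\Phi)=0$, then $\Phi$ has a model made of constants.

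The next lemma is Tarsi's lemma [1, 9]. We recall the proof to show that it does not depend on the prefix.

**Lemma 1.** If $\Phi$ is minimal false, then every proper subformula has smaller deficiency. In particular $\delta(\Phi)=\delta^*(\Phi)\ge1$.

**(proof)** Let $\Phi'$ be a subformula with $\delta(\Phi')=\delta^*(\Phi)$. Any $j$ clauses outside $\Phi'$ contain at least $j$ existential variables absent from $\Phi'$, since otherwise adding them would raise the deficiency. By Hall's theorem, constants for these variables satisfy all clauses outside $\Phi'$. Hence $\Phi'$ is false, and $\Phi'=\Phi$. ∎

**Definition 3 (Critical formula).** A formula is *critical* if $\delta=\delta^*=1$ and deleting any one clause leaves a true formula.

A critical formula is minimal false exactly when it is false.

**QLTL**

In QLTL, variables range over infinite Boolean sequences, and sentences are evaluated at time $0$. The operators $\mathcal X,\mathcal F,\mathcal G$ mean "next", "now or later" and "from now on". A *clausal sentence* is a closed prenex formula whose conjuncts have the form $C$ or $\mathcal G\,C$. Here $C$ is a disjunction of *terms* $\ell$, $\mathcal X\ell$, $\mathcal F\ell$, $\mathcal G\ell$, with $\ell$ a literal.

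Deficiency, minimal falsity and criticality are defined as above, with conjuncts in place of clauses. Lemma 1 still holds, using constant sequences. Weakening a subformula of a conjunct to TRUE makes that conjunct valid. So on these sentences minimal falsity agrees, up to simplification, with the minimal unsatisfiability of [7].

Truth of prenex QLTL sentences is not decidable in elementary time [18]. The definitional translation of [4] (see also [7, Lemma 3]), with the new variables quantified existentially and innermost, makes any such sentence clausal in polynomial time.

## 3 Complexity results

We first reduce cross-free formulas to QCNF. We then show how a crossing lets one clause check many constraints, and derive all the lower bounds from this.

**Cross-free formulas**

For a clause $C$, let $U(C)$ be the set of universal variables that occur in $C$ or belong to the dependency set of a variable of $C$. The following operation is Rabe's fork extension [15]. We also need its effect on deficiency.

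**Lemma 2 (Splitting).** Replace a clause $C_1\vee C_2$ by $C_1\vee z$ and $C_2\vee\neg z$, where $z$ is a fresh existential variable with $D_z\supseteq U(C_1)\cap U(C_2)$. This changes neither truth, nor minimal falsity, nor $\delta$, nor $\delta^*$.

**(proof)** A model of the new formula satisfies the old one. Conversely, fix a model of the old formula and an assignment $\rho$ to $U(C_1)\cap U(C_2)$. Suppose that $C_1$ fails at one extension of $\rho$ and $C_2$ at another. The point that follows the first on $U(C_1)$ and the second elsewhere then falsifies $C_1\vee C_2$, which is impossible. So one of $C_1,C_2$ holds at all extensions of $\rho$. Put $z=0$ on these extensions if $C_1$ does, and $z=1$ otherwise.

Deleting one of the two new clauses makes $z$ pure, so it has the same effect on truth as deleting the old clause. Deleting any other clause commutes with splitting. Thus minimal falsity is unchanged.

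One clause and one variable are added, so $\delta$ is unchanged. An old matching extends by matching an unused half to $z$. A new matching gives an old one after removing at most one edge. Hence $\delta^*$ is unchanged. ∎

**Theorem 1.** A cross-free DQCNF can be translated in polynomial time into a QCNF with the same truth value, the same $\delta$ and the same $\delta^*$. One of the two formulas is minimal false if and only if the other is.

**(proof)**

*A- The universal variables form a tree.* Let $E(u)$ be the set of existential variables that depend on $u$. Number the universal variables so that $|E(u_1)|\ge\dots\ge|E(u_n)|$. Call $u_i$ an ancestor of $u_j$ if $i<j$ and $E(u_i)\cap E(u_j)\ne\emptyset$. As there is no crossing, this implies $E(u_i)\supseteq E(u_j)$. The relation is therefore transitive, and the ancestors of any variable are pairwise comparable.

Adding an artificial root gives a tree. Let $\pi(v)$ be the set of universal variables on the path from the root to $v$, including $v$. Each $D_y$ is a chain closed under ancestors, so it equals $\pi(v)$ for some node $v$. Place the literals of $y$ at this node, and the literals of a universal variable $u$ at $u$. We write $\pi(\ell)$ for the path to the node of a literal $\ell$.

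*B- Each clause can be put on one path.* Sort the literals $\ell_1,\dots,\ell_r$ of a clause in depth-first preorder. If $r\ge2$, split it from left to right into
$$(\ell_1\vee z_1),\ (\neg z_1\vee\ell_2\vee z_2),\ \dots,\ (\neg z_{r-1}\vee\ell_r),\qquad D_{z_i}=\pi(\ell_i)\cap\pi(\ell_{i+1}).$$
Subtrees are intervals of the preorder, so $\pi(\ell_i)\cap\pi(\ell_j)\subseteq D_{z_i}$ for all $j>i$. Thus Lemma 2 applies at each step. The $i$-th resulting clause $C$ satisfies $U(C)\subseteq\pi(\ell_i)$.

*C- The prefix can be made linear.* Enlarge each dependency set $\pi(u_j)$ to $\{u_1,\dots,u_j\}$. This gives a QCNF, and models remain models.

Conversely, take a model of the QCNF. In the function for each $y$, fix all arguments outside the former $D_y$ to $0$. Consider a clause $C$ with $U(C)\subseteq\pi(v)$ and a point $\alpha$. Let $\alpha'$ agree with $\alpha$ on $\pi(v)$ and be $0$ elsewhere. For $u_j\in\pi(v)$ we have $\{u_1,\dots,u_j\}\cap\pi(v)=\pi(u_j)$. So the value of $C$ at $\alpha$ under the restricted functions is its value at $\alpha'$ under the original ones, which is true.

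This argument applies to every subformula, so minimal falsity is also unchanged. ∎

**Checking many constraints with one clause**

Let $U$ be the disjoint union of two nonempty sets $A$ and $B$, called *sides*. A *cube* is a consistent conjunction of universal literals, identified with its set of points. The empty conjunction is written $\top$.

**Definition 4 (Program).** A program is a list of instructions. Each introduces a fresh existential *set variable* $p$ and may use earlier set variables as inputs. There are two kinds.

- A *rule* $p\leftarrow Q\wedge p_1\wedge\dots\wedge p_r$, where $Q$ is a cube, $r\ge0$, and $D_p$ is $A$ or $B$. Its clause is $Q\wedge p_1\wedge\dots\wedge p_r\Rightarrow p$.
- A *switch* $p\leftarrow(s\,?\,p_1:p_0)$, where $D_p=U$ and $s$ is a fresh existential *choice variable* with any dependency set. Its two clauses are $s\wedge p_1\Rightarrow p$ and $\neg s\wedge p_0\Rightarrow p$.

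A *strategy* gives each choice variable a function of its dependency set. It determines a *value* $[p]\subseteq\{0,1\}^U$ for every set variable.

- For a rule, $[p]$ consists of the points that agree on $D_p$ with some point of $Q\cap[p_1]\cap\dots\cap[p_r]$.
- For a switch, $[p]=\{\alpha:\alpha\in[p_{s(\alpha)}]\}$.

If $D_p$ is a side $S$, we say that $p$ is *on side* $S$ and regard $[p]$ as a subset of $\{0,1\}^S$. A cube $Q$ over one side, written in place of a set variable, stands for a fresh variable on that side with the rule $p\leftarrow Q$.

For distinct set variables $p,q$ of a program $\Pi$, let $\Phi(\Pi,p,q)$ consist of the *final clause* $\neg p\vee\neg q$ and the clauses of all instructions used, directly or indirectly, to define $p$ or $q$.

**Lemma 3.** The formula $\Phi(\Pi,p,q)$ is critical. A strategy extends to a model of it if and only if $[p]\cap[q]=\emptyset$.

**(proof)** By induction along the program, in any model each set variable equals $1$ throughout its value. Conversely, the indicator functions of the values respect the dependency sets and satisfy the clauses of all instructions. This proves the second claim.

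The clauses of each instruction can be matched bijectively to the variables it introduces. Only the final clause is left over, so $\delta=\delta^*=1$.

It remains to give a model after deleting a clause. We use constants. If the final clause is deleted, give all set variables the value $1$.

Otherwise the deleted clause belongs to the instruction for some $v$. Give the value $0$ to $v$ and to all set variables defined directly or indirectly from $v$. Give the value $1$ to the other set variables. In each switch with output $0$, let the choice variable select the deleted clause or an input with value $0$. All remaining clauses of instructions hold. At least one of $p,q$ is $0$, so the final clause holds too. ∎

**Definition 5 (Test).** A test is a pair $(p,q)$ of distinct set variables on the same side whose values are nonempty under *every* strategy. A strategy *passes* the test if $[p]\cap[q]=\emptyset$.

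**Lemma 4 (Serial composition).** From a program and a nonempty list of tests one can construct in polynomial time a critical formula with the following property. A strategy of the program extends to a model if and only if it passes all the tests. Every added variable has dependency set $A$, $B$ or $A\cup B$.

**(proof)** For a universal variable $u$, the test $(u,\neg u)$ is always passed. By inserting such tests we may assume that the list $(p_1,q_1),\dots,(p_r,q_r)$ alternates between the sides.

Put $v_1=p_1$ and $w_1=q_1$. For $j\ge2$, let $S$ be the side of test $j$ and $S'$ the other side. Append the instructions
$$e_j\leftarrow(s_j\,?\,q_j:p_j),\qquad v_j\leftarrow v_{j-1}\wedge e_j,\qquad w_j\leftarrow w_{j-1}\wedge e_j,$$
where $D_{s_j}=S'$ and $v_j,w_j$ are on side $S$. Let $\Pi$ be the resulting program. The formula is $\Phi(\Pi,v_r,w_r)$, which is critical by Lemma 3.

For $\beta\in\{0,1\}^{S'}$, let $Z_j(\beta)$ be $[p_j]$ if $s_j(\beta)=0$ and $[q_j]$ otherwise. Since $v_{j-1}$ and $w_{j-1}$ are on side $S'$,
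$$[v_j]=\bigcup_{\beta\in[v_{j-1}]}Z_j(\beta),\qquad [w_j]=\bigcup_{\beta\in[w_{j-1}]}Z_j(\beta).$$
By induction, all these sets are nonempty.

*A- If $[v_r]$ and $[w_r]$ are disjoint, then all tests are passed.* Suppose that $[v_j]\cap[w_j]=\emptyset$ with $j\ge2$. Take any $\beta\in[v_{j-1}]$ and $\beta'\in[w_{j-1}]$. The sets $Z_j(\beta)$ and $Z_j(\beta')$ are nonempty and disjoint, so $s_j(\beta)\ne s_j(\beta')$.

This has two consequences. First, the two sets are $[p_j]$ and $[q_j]$, so test $j$ is passed. Second, $\beta\ne\beta'$, so $[v_{j-1}]\cap[w_{j-1}]=\emptyset$. Descending to $j=1$ proves the claim.

*B- If all tests are passed, then $[v_r]$ and $[w_r]$ can be made disjoint.* Let $s_j$ be the indicator function of $[q_{j-1}]$. By induction, $[v_j]=[p_j]$ and $[w_j]=[q_j]$ for all $j$.

Lemma 3 completes the proof. ∎

**Theorem 2 (Reduction to deficiency one).** Every DQCNF $\Phi$ can be transformed in polynomial time into a critical DQCNF with the same truth value. Its dependency sets are among those of $\Phi$ and three further sets $A$, $A\cup\{b\}$ and $\{b\}$, where $A$ contains all universal variables of $\Phi$.

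**(proof)** Let $\Phi$ have universal variables $x$ and existential variables $y_1,\dots,y_m$. We may assume that $m\ge1$ and that $\Phi$ has a clause. Let $A$ consist of $x$ and new variables $a_1,\dots,a_m$, and let $B=\{b\}$. Use the $y_i$, with their original dependency sets, as choice variables in
$$d_i\leftarrow(y_i\,?\,a_i:\neg a_i),\qquad \gamma\leftarrow d_1\wedge\dots\wedge d_m,$$
with $\gamma$ on side $A$. Then $[\gamma]$ is the graph $\{(x,a):a=y(x)\}$, which is never empty.

For each clause $C$ of $\Phi$, let $Q_C$ be the cube that falsifies $C$ after each $y_i$ is replaced by $a_i$. A strategy passes the test $(\gamma,Q_C)$ exactly when it satisfies $C$ at every point. Apply Lemma 4 to these tests. ∎

**Corollary 1.** For formulas whose dependency sets form a chain apart from one singleton $\{b\}$, TRUE(1) and MF-dec(1) are PSPACE-complete.

**(proof)** For hardness, apply Theorem 2 to a QCNF. For membership, take the conjunction of the matrices for $b=0$ and $b=1$, with separate copies of the variables that depend on $b$. This is a QCNF with the same truth value. Minimal falsity needs one more such check for each clause. ∎

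**The Henkin pattern**

Theorem 2 keeps the dependency sets of its input. We now remove them by expressing independence through tests.

Let $A=\{a_1,\dots,a_N\}$, $B=\{b_1,\dots,b_N\}$ and $\Omega=\{0,1\}^N$. A *map* $f$ from side $A$ to side $B$ is a group of $N$ switches
$$d_i\leftarrow(f_i\,?\,b_i:\neg b_i),\qquad D_{f_i}=A.$$
A strategy chooses an arbitrary function $f:\Omega\to\Omega$, and $\bigcap_i[d_i]$ is its graph. For $p$ on side $A$, let $f(p)$ be a set variable on side $B$ with the rule
$$f(p)\leftarrow p\wedge d_1\wedge\dots\wedge d_N.$$
Its value is the image of $[p]$ under $f$. Maps from $B$ to $A$ are defined symmetrically.

A set obtained from a cube by applying maps is never empty. So any two such set variables on the same side form a test.

In particular, tests can impose any CNF condition on the pairs $(\omega,f(\omega))$. For each clause of the condition, let $Q$ and $Q'$ be the cubes that falsify its input part and its output part. The clause holds for all $\omega$ exactly when the test $(f(Q),Q')$ is passed.

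**Theorem 3.** For critical formulas with the Henkin pattern, truth is NEXP-complete. It is NP-complete when each of the two blocks is a single variable.

**(proof)** Both upper bounds follow by guessing a model. By Lemma 4, it suffices to prove that deciding whether a list of tests can be passed is hard for programs built from cubes and maps.

*A- NEXP-hardness.* Let $\Phi$ be a DQCNF with universal variables $x_1,\dots,x_n$, existential variables $y_1,\dots,y_m$ and matrix $\phi(x,y)$. Put $N=n+m+1$ and write elements of $\Omega$ as triples $(x,y,t)$, where $t$ is one bit. Let $x^{(i)}$ be $x$ with the coordinates outside $D_{y_i}$ set to $0$.

Take a map $h$ from $A$ to $B$ and maps $g_1,\dots,g_m$ from $B$ to $A$. Impose by tests that $h$ preserves the first and last components, that its outputs satisfy $\phi$, and that
$$g_i(x,y,t)=(x^{(i)},\,0^m,\,t\oplus y_i).$$
These are CNF conditions of polynomial size. Under them we can write $h(x,z,t)=(x,Y(x,z,t),t)$, where $\phi(x,Y(x,z,t))$ always holds.

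For each $i$, add the test
$$\big(\,g_i(h(t=0)),\ g_i(h(t=1))\,\big).$$
The two images meet exactly when there are $x,z,x',z'$ with $x^{(i)}=x'^{(i)}$ and $Y_i(x,z,0)=1\oplus Y_i(x',z',1)$. So the test is passed exactly when
$$x^{(i)}=x'^{(i)}\ \Longrightarrow\ Y_i(x,z,0)=Y_i(x',z',1)\qquad\text{for all }x,z,x',z'.$$
Among the triples with a given $x^{(i)}$, this equates every value of $Y_i$ at $t=0$ with every value at $t=1$. It therefore says that $Y_i$ is a function of $x^{(i)}$ alone.

Thus a strategy that passes all tests gives a model $Y_1,\dots,Y_m$ of $\Phi$. Conversely, a model of $\Phi$ defines an $h$ which, with the prescribed $g_i$, passes all tests.

*B- NP-hardness for $N=1$.* We reduce from satisfiability of NAND circuits. Write $0$ and $1$ for the one-point cubes on either side. Each wire is represented by a set variable on side $A$ whose value is a singleton. Let $\iota$ be a map from $A$ to $B$, forced by tests to be the identity.

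An input wire is represented by $f(0)$, for a fresh unconstrained map $f$ from $B$ to $A$. For a gate with input wires $u,v$, take a fresh map $g$ from $B$ to $A$ and add the tests $(g(0),0)$ and $(g(1),v)$. They say that $g(0)=1$ and $g(1)=\neg v$. Hence $g(\iota(u))$ represents the NAND of $u$ and $v$.

Finally add the test $(o,0)$ for the output wire $o$. All tests can be passed exactly when the circuit is satisfiable. ∎

With only one universal variable every DQCNF is a QCNF. So the number two in Theorem 3 is optimal unless P = NP.

**Deciding and searching minimal false formulas**

**Theorem 4.** For the Henkin pattern:

1. MF-dec(1) is coNEXP-complete.
2. MF-dec($k$) is $D^{EXP}$-complete for every $k\ge2$.
3. For every $k\ge2$, one call to MF-search($k$) decides an NEXP-complete problem.

When each block is a single variable, the same statements hold with coNP, $D^P$ and NP.

**(proof)** Minimal falsity is one falsity condition together with polynomially many truth conditions. This gives the upper bound in (2). At deficiency one, Lemma 1 lets us replace the truth conditions by the polynomial-time check that deleting any clause leaves $\delta^*=0$. With Theorem 3 this proves (1).

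*A- A false formula of deficiency two whose minimality is hard.* Take a program and tests from the proof of Theorem 3. Add a fresh map $g$ from $A$ to $B$, the variable $c=g(\top)$, and the test $(c,\neg b_1)$. This does not affect whether all tests can be passed. Let $\Psi$ be the critical formula given by Lemma 4, and put
$$\Gamma=\Psi\wedge(\neg c\vee\neg b_1).$$
Then $\delta(\Gamma)=\delta^*(\Gamma)=2$. In a model of $\Psi$, the set $[c]$ is nonempty, and $c$ and $b_1$ both equal $1$ on it. Hence $\Gamma$ is always false.

We claim that deleting from $\Gamma$ any clause $C$ of $\Psi$ leaves a true formula. Start with the constant model of $\Psi\setminus\{C\}$ from the proof of Lemma 3. Let $\Pi_c$ consist of the instructions used to define $c$, including its own.

- If $C$ belongs to $\Pi_c$, this model has $c=0$, so it satisfies the extra clause.
- Otherwise all set variables of $\Pi_c$ equal $1$. Choose $g$ to be constantly $0^N$, and replace these variables by the indicator functions of their values. The clauses of $\Pi_c$ and the extra clause now hold. The other clauses contain these set variables only negatively and do not contain the choice variables of $g$, so they still hold.

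Therefore $\Gamma$ is minimal false exactly when $\Psi$ is true. MF-search returns all of $\Gamma$ exactly in this case, which proves (3).

*B- Combining two instances.* Let $\Phi_1,\Phi_2$ be nonempty formulas over the same blocks with disjoint existential variables. Take fresh variables $z,z'$ with $D_z=A$ and $D_{z'}=B$. Form $\Phi_1\sqcup\Phi_2$ by adding $z$ to every clause of $\Phi_1$, adding $\neg z'$ to every clause of $\Phi_2$, and including the clause $\neg z\vee z'$.

Since $A$ and $B$ are disjoint, this last clause says that $z$ is constantly $0$ or $z'$ is constantly $1$. So $\Phi_1\sqcup\Phi_2$ is true exactly when $\Phi_1$ or $\Phi_2$ is true. The same holds after deleting a clause from either part, and deleting $\neg z\vee z'$ always leaves a true formula. Hence $\Phi_1\sqcup\Phi_2$ is minimal false exactly when both parts are. Its deficiency is $\delta(\Phi_1)+\delta(\Phi_2)-1$.

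Let $M$ consist of all four binary clauses on two existential variables with dependency set $A$. It is minimal false and has deficiency two. Given a language in $D^{EXP}$, encode its coNEXP condition as the falsity of a critical formula $\Psi'$, and its NEXP condition as the minimal falsity of $\Gamma$. Pad the blocks with unused variables so that they agree. Then
$$\Psi'\sqcup\Gamma\sqcup M\sqcup\dots\sqcup M,$$
with $k-2$ disjoint copies of $M$, has deficiency $k$. It is minimal false exactly when both conditions hold. This proves (2).

For $N=1$ these constructions add no universal variable, which gives the last statement. ∎

**Theorem 5 (Dichotomy).** Consider DQCNFs with a given pattern $\mathcal P$, and let $k\ge2$ be fixed.

1. If $\mathcal P$ is cross-free, then TRUE(1) and MF-dec(1) are in P, TRUE($k$) is in NP, and MF-dec($k$) is in $D^P$. These bounds hold for the class of all cross-free DQCNFs.
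2. Otherwise TRUE(1) and TRUE($k$) are NEXP-complete, MF-dec(1) is coNEXP-complete, and MF-dec($k$) is $D^{EXP}$-complete. This holds even with at most three literals per clause.

**(proof)** A formula with a cross-free pattern is cross-free. So (1) follows from Theorem 1 and the same four bounds for QCNF [9, 11].

If $\mathcal P$ has a crossing at $i,j$, every formula with the Henkin pattern has pattern $\mathcal P$: take $U_i=A$, $U_j=B$, and leave the other blocks empty. Theorems 3 and 4 give the lower bounds, and their upper-bound arguments apply to every pattern. Long clauses are shortened by Lemma 2 with $D_z=A\cup B$. ∎

**Corollary 2.** For a pattern with a crossing, neither TRUE(1) nor MF-dec(1) is in NP. In particular, no sound proof system with polynomial-time checkable proofs has polynomial-size refutations of all minimal false DQCNFs of deficiency one.

**(proof)** If TRUE(1) were in NP, then NEXP = NP. If MF-dec(1) were in NP, then NEXP $\subseteq$ coNP, so NP = coNP = NEXP. Both contradict [17]. Short refutations, together with the matching check in the proof of Theorem 4, would put MF-dec(1) in NP. ∎

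**Minimal false QLTL formulas**

A QLTL prefix is linear, but time supplies a second side. An outermost existential variable depends on time alone. An innermost one can be made to depend on the universal sequences alone, or on both.

**Theorem 6.** Every clausal QLTL sentence can be transformed in polynomial time into a critical clausal sentence with the same truth value and at most three more quantifier blocks. Consequently TRUE(1) and MF-dec(1) for clausal QLTL are not elementary.

**(proof)** Let the sentence be $\mathbf Q\,(K_1\wedge\dots\wedge K_r)$, with existential variables $y_1,\dots,y_m$. A conjunct is valid exactly when its terms on some single variable form a valid disjunction, and this can be read from a finite table. We may therefore assume that no $K_j$ is valid and that $r\ge1$.

*A- The two sides.* Add universal variables $a_1,\dots,a_m$. Let $\mathbb A$ be the set of assignments of sequences to all universal variables. We use $\mathbb A$ in place of $\{0,1\}^A$, and the set $\mathbb N$ of times in place of $\{0,1\}^B$. The new existential variables have type $A$, $B$ or $U$, and the prefix is
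$$\exists(\text{type }B)\ \ \mathbf Q\ \ \forall a_1\dots\forall a_m\ \ \exists(\text{types }A\text{ and }U).$$
In terms of Skolem functions, a variable of type $B$ is an arbitrary Boolean function on $\mathbb N$. A variable of type $U$ is an arbitrary Boolean function on $\mathbb A\times\mathbb N$.

A variable $p$ of type $A$ will occur only in the terms $\mathcal Gp$ and $\mathcal G\neg p$. Replace its sequence by the constant $1$ if it is eventually always $1$, and by the constant $0$ otherwise. No true term becomes false. So we may treat $p$ as a function on $\mathbb A$ alone.

*B- The tests.* Take $h_0,h_1$ of type $B$, $d_1,\dots,d_m$ of type $U$, and $\gamma,q_1,\dots,q_r$ of type $A$. Include the conjuncts
$$h_0,\qquad \mathcal Xh_1,\qquad \mathcal G(\neg y_i\vee\neg a_i\vee d_i),\qquad \mathcal G(y_i\vee a_i\vee d_i),$$
$$\mathcal F\neg d_1\vee\dots\vee\mathcal F\neg d_m\vee\mathcal G\gamma .$$
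Let $K_j'$ be $K_j$ with each $y_i$ replaced by $a_i$. For each $j$, include $K_j'$ with the term $\mathcal Gq_j$ added to its disjunction.

Fix Skolem functions for the $y_i$, and define the following values:

- $[h_0]=\{0\}$ and $[h_1]=\{1\}$;
- $[d_i]$ is the set of pairs in $\mathbb A\times\mathbb N$ at which $a_i$ and $y_i$ agree;
- $[\gamma]$ is the set of assignments in which $a_i=y_i$ as sequences, for every $i$;
- $[q_j]$ is the set of assignments that violate $K_j'$.

The conjuncts force each of these variables to be $1$ throughout its value, and the indicator functions of the values satisfy them. The set $[\gamma]$ is nonempty because the $y_i$ do not depend on $a_1,\dots,a_m$. The set $[q_j]$ is nonempty because $K_j$ is not valid. Moreover $[\gamma]\cap[q_j]=\emptyset$ exactly when the chosen Skolem functions always satisfy $K_j$.

*C- Serial composition.* Apply the construction of Lemma 4 to the alternating list
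$$(\gamma,q_1),\ (h_0,h_1),\ (\gamma,q_2),\ (h_0,h_1),\ \dots,\ (\gamma,q_r),\ (h_0,h_1).$$
In each clause it adds, including the final clause, replace every literal $\ell$ of type $A$ by $\mathcal G\ell$, and put $\mathcal G$ in front of the clause.

The proofs of Lemmas 3 and 4 use only that the points form a product of two sets, so they apply to $\mathbb A\times\mathbb N$. The new sentence is therefore true exactly when some Skolem functions for the $y_i$ pass all tests, that is, when the original sentence is true.

Finally, each of $h_0,h_1,\gamma,q_j$ is introduced by one conjunct, like the output of a rule. Each pair $y_i,d_i$ is introduced by two conjuncts, like a switch with choice variable $y_i$. So the matching and the constant models in the proof of Lemma 3 carry over, and the sentence is critical. The lower bound follows from [18]. ∎

## 4 Conclusion

For DQBF, bounded deficiency lowers the complexity only on the dependency patterns that reduce to QBF. On every other pattern, deficiency one already gives NEXP-completeness, and a single crossing pair of variables gives NP-hardness. In QLTL, time creates a crossing by itself, and deficiency one is as hard as the whole logic.

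For cross-free formulas of deficiency $k\ge2$, Theorem 1 shows that the complexity equals that of QCNF, but we do not determine it here. Theorem 6 uses universal quantifiers, so it does not apply to quantifier-free LTL.
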